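\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tM}{\tilde M}

\begin{document}
\title{Data-Driven Mitigation of Mutating Epidemics without Communication: Matching the Long-Run Cost of Slowly Switching Central Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a discrete-time mean-field SIS (susceptible-infected-susceptible) model whose rates and directed contact network are unknown and vary arbitrarily within fixed bounds. Each agent chooses a mitigation effort, pays a convex cost for it, and observes only its own infection level, up to a bounded factor. The agents share a clock and a target decay rate, but they never communicate. Assuming that full effort would sustain the target rate, we give a randomized strategy that always eradicates the virus exponentially fast. Almost surely it attains the target rate, at a long-run average cost no larger than that of any central plan that knows the entire future, sustains that rate, and switches $O(k^\gamma)$ times in the first $k$ steps, where $\gamma<1$. No connectivity assumption is needed. For $\gamma=1$ we show that no causal controller can do this. The cost guarantee is asymptotic. Our bound on the excess decays as a power of $\log k$ in general and, after retuning, as a power of $k$ on uniformly jointly connected networks.
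\end{abstract}

\section{Introduction}

A regional health authority facing an outbreak knows little beyond its own case counts, and those are inaccurate. New variants change the transmission rate and the efficacy of treatment, while travel opens and closes routes of infection. Applying every available measure indefinitely may end the outbreak, but at great expense. The cheapest adequate response depends on the whole network. This paper asks how much of the saving available to a fully informed planner can be obtained by authorities that act alone.

When the model is known, the least costly allocation achieving a given decay rate can be found by geometric programming \cite{preciado}. There are distributed solvers, in which agents know their local parameters and exchange messages \cite{enyioha,mai}, as well as extensions to Markov-switched networks \cite{ogura} and to objectives built from local reproduction numbers \cite{caiza}; see \cite{survey} for a survey. The methods in \cite{han,elahi} allow an unknown static network, with a central decision maker who collects the data.

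A second line of work dispenses with the model. Par\'e, Gracy, Sandberg and Johansson \cite{source} raise the healing rates in response to accumulated infection data, and prove eradication of a mutating virus with homogeneous infection rates on symmetric time-varying graphs. They leave heterogeneous spread over directed graphs open. Walsh, Ye, Anderson and Sun \cite{walsh} obtain eradication with finite adaptive gains on static strongly connected graphs, each agent using only its own state. These two works are the closest to ours. In both, the effort never decreases, and the guarantees do not compare its cost with the optimum. Such comparisons are available in online control of population models, for a central controller with known dynamics \cite{golowich}, and in learning without communication, for fixed finite games satisfying an interdependence condition \cite{marden}.

We show that the information used in the second line of work suffices, in the long run, for the optimality sought in the first. The difficulty is that the agents have no common objective that they can all observe. A rise in local cases may be imported, and the group of agents whose efforts affect it may change on any time scale.

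\subsection*{Paper Contributions}
We assume bounded parameters, convex costs, reports accurate up to a bounded factor, and that full effort sustains the target rate (Assumptions~\ref{as:model}--\ref{as:full}).
\begin{enumerate}[label=\roman*)]
\item We give a strategy without communication that eradicates the virus on arbitrary time-varying directed networks. It asymptotically matches the average cost of every plan that sustains the target rate with $O(k^\gamma)$ switches, $\gamma<1$; see Theorems~\ref{thm:main} and~\ref{thm:conn}. The key step is Theorem~\ref{thm:window}, which shows that on most time windows the agents' individual gradients jointly act like the gradient of a network-wide objective.
\item On a time-invariant network with every agent initially infected, the long-run cost is optimal among \emph{all} effort sequences attaining the target rate. We also treat slowly varying and i.i.d.\ parameters; see Corollaries~\ref{cor:slow}--\ref{cor:iid}.
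\item We show that the restriction $\gamma<1$ cannot be dropped; see Theorem~\ref{thm:lower}.
\end{enumerate}
Several ingredients are borrowed: online gradient descent \cite{zinkevich}, gradient estimation from one random perturbation \cite{flaxman} and its use in games \cite{bravo}, and Kingman's log-convexity argument \cite{kingman}. Averaging over time scales to find structure in an arbitrary sequence is in the spirit of \cite{drucker,qiao}.

\subsection*{Paper Outline}
Section~\ref{sec:prob} states the problem. Section~\ref{sec:analysis} analyzes the epidemic on a time window, and Section~\ref{sec:control} uses that analysis to design the strategy. Section~\ref{sec:cases} treats special cases and the impossibility result, and Section~\ref{sec:con} concludes. The longest proof is in the Appendix.

\subsection*{Notations}
We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. The maximum norm and its induced matrix norm are $\|\cdot\|$; other norms carry a subscript. The spectral radius is $\rho(\cdot)$. Inequalities between vectors or matrices are entrywise, and a subscript $S\subset[n]$ selects coordinates. Intervals of time consist of integers.

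\section{Problem Formulation}\label{sec:prob}

Agent $i\in[n]$ has infection level $x_i(k)$, infection rate $\beta_i(k)$, healing rate $\delta_i(k)$ and contact weights $a_{ij}(k)$. With sampling parameter $h>0$, put $w_{ij}(k)=h\beta_i(k)a_{ij}(k)$ and $W(k)=[w_{ij}(k)]$. The agent chooses an \emph{effort} $u_i(k)\in[0,1]$, and
\begin{equation}\label{eq:model}
x_i(k+1)=e^{-\lambda_i(k)u_i(k)}\bigl(1-h\delta_i(k)\bigr)x_i(k)
+e^{-\lambda_i'(k)u_i(k)}\bigl(1-x_i(k)\bigr)\sum_{j=1}^n w_{ij}(k)x_j(k),
\end{equation}
with $x(0)\in[0,1]^n$. Here $\lambda_i$ and $\lambda_i'$ are the efficacies of treatment and of protection. For $\lambda_i'=0$ this is the model of \cite{source}, with controlled healing rate $\hat\delta_i$ given by $1-h\hat\delta_i=e^{-\lambda_iu_i}(1-h\delta_i)$. An agent with $\lambda_i=\lambda_i'=0$ is uncontrolled.

\begin{assum}\label{as:model}
There are constants $\bar d<1$ and $\bar\lambda$ such that, for all $i,j,k$,
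\[
w_{ij}(k)\ge0,\qquad \sum_j w_{ij}(k)\le1,\qquad 0\le h\delta_i(k)\le\bar d,\qquad 0\le\lambda_i(k),\lambda_i'(k)\le\bar\lambda.
\]
These sequences are otherwise arbitrary, but do not depend on the agents' random choices.~$\blacksquare$
\end{assum}
Then $0\le x_i(k+1)\le x_i(k)+(1-x_i(k))$, so the state stays in $[0,1]^n$.

\begin{assum}\label{as:info}
Agent $i$ pays $c_i(u_i(k))$ at time $k$, where $c_i$ is convex and continuously differentiable on $[0,1]$. Before choosing $u_i(k)$ it receives a report $y_i(k)\in[x_i(k)/\kappa,\,\kappa x_i(k)]$, where $\kappa\ge1$ is constant. Within this range, the report may depend arbitrarily on the parameters and on the efforts applied before time $k$.~$\blacksquare$
\end{assum}
Write $c(u)=\sum_ic_i(u_i)$. For constant parameters, the posynomial costs of geometric programming are convex in $u_i$. So is a cost proportional to the continuous-time healing rate $-h^{-1}\log(1-h\hat\delta_i)$. A cost proportional to $\hat\delta_i$ itself is not covered.

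The linearization of \eqref{eq:model} at the healthy state $x=0$ is
\begin{equation}\label{eq:M}
M(k,u)=\diag\bigl(e^{-\lambda_i(k)u_i}(1-h\delta_i(k))\bigr)+\diag\bigl(e^{-\lambda_i'(k)u_i}\bigr)W(k).
\end{equation}
Fix a target rate $\omega\in(0,1)$, and let $\tM=M/\omega$.

\begin{defn}\label{def:plan}
An effort $v\in[0,1]^n$ \emph{sustains the target rate} on an interval $J$, with exponent $\alpha\ge0$, if
\begin{equation}\label{eq:sustain}
\|\tM(k-1,v)\cdots\tM(j,v)\|\le(k+2)^\alpha\qquad\text{whenever }[j,k)\subset J.
\end{equation}
For $\gamma\in[0,1]$, a sequence $u^*(\cdot)$ is a \emph{$\gamma$-plan} if time can be partitioned into intervals, $O(k^\gamma)$ of which meet $[0,k)$, on each of which $u^*$ is constant and sustains the target rate, with a common exponent.
\end{defn}
A plan may use complete knowledge of the future. Any sequence with $O(k^\gamma)$ switches that makes the healthy state globally exponentially stable with rate $\omega$, uniformly in the initial time as in \cite{source}, is a $\gamma$-plan. The polynomial factor in \eqref{eq:sustain} enlarges this class. Only the plan is required to switch slowly; the network may change at every step.

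\begin{assum}\label{as:full}
Full effort $v=\one$ sustains the target rate on $[0,\infty)$, with some exponent.~$\blacksquare$
\end{assum}
This holds, for example, if $e^{-\lambda_i(k)}+\sum_jw_{ij}(k)\le\omega$ for all $i$ and $k$.

Agent $i$ knows only $k$, $\omega$, $c_i$ and its own reports. In particular, it does not know $n$, its neighbors, or the constants above. Our objectives are the following:
\begin{enumerate}[label=(\roman*)]
\item eradicate the virus at the asymptotic rate $\omega$;
\item spend no more, on average in the long run, than any $\gamma$-plan with $\gamma<1$.
\end{enumerate}

\subsection*{Preliminaries}
Let $\mu=\max\{1,\ \log(2/\omega),\ \bar\lambda-\log(1-\bar d)\}$. For $u,u'\in[0,1]^n$, $i\ne j$ and $\epsilon\ge0$,
\begin{gather}
\|\tM(k,u)\|\le e^\mu,\qquad \tM_{ii}(k,u)\ge e^{-\mu},\qquad e^{-\mu}w_{ij}(k)\le\tM_{ij}(k,u)\le e^\mu w_{ij}(k),\label{eq:bounds}\\
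\tM(k,u)\le e^{\mu\epsilon}\tM(k,u')\qquad\text{if }u\ge u'-\epsilon\one.\label{eq:mono}
\end{gather}
Row $i$ of $\tM(k,u)$ depends on $u$ only through $u_i$. The rescaled state $z(k)=\omega^{-k}x(k)$ satisfies
\begin{equation}\label{eq:compare}
(1-\|x(k)\|)\,\tM(k,u(k))z(k)\le z(k+1)\le\tM(k,u(k))z(k),\qquad z(k+1)\ge e^{-\mu}z(k).
\end{equation}

A \emph{probe} is a random variable $\xi$ with density $\frac{15}{16}(1-\xi^2)^2$ on $(-1,1)$. Let $\psi(\xi)=4\xi/(1-\xi^2)$, which is minus the logarithmic derivative of this density. Then $\E\psi(\xi)=0$ and $\E\psi(\xi)^2=10$.

\begin{lem}\label{lem:smooth}
Let $\xi$ be a vector of independent probes, let $f$ be $\mu$-Lipschitz, and put $\bar f(v)=\E f(v+\sigma\xi)$ with $\sigma>0$. Then $|\bar f-f|\le\mu\sigma$, the function $\bar f$ is continuously differentiable, and
\[
\partial_i\bar f(v)=\sigma^{-1}\E[f(v+\sigma\xi)\psi(\xi_i)]\in[-\mu,\mu].
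\]
If $f$ is convex, so is $\bar f$.~$\blacksquare$
\end{lem}
\textit{Proof:} The density, extended by zero, is continuously differentiable. Differentiating it inside the convolution gives the formula. Averaging preserves convexity and the Lipschitz constant, and $\|\sigma\xi\|\le\sigma$.~$\square$

\medskip
Throughout, $C$ denotes a constant that may change from line to line. It may depend on $n$, $\mu$, $\kappa$, the costs and the constants in Definition~\ref{def:plan}, but not on time or on the parameter $q$ below.

\section{Growth Analysis on Time Windows}\label{sec:analysis}

Let $q\ge4$ and $1\le m\le q^9$ be integers, and set
\begin{equation}\label{eq:param}
\sigma=q^{-6},\qquad R=q^8,\qquad L_r=R^{r+4}\quad(r\in[m]),\qquad T=L_m.
\end{equation}
A \emph{block} is an interval of length $T$. For each scale $r\in[m]$, tile the block by consecutive \emph{windows} of length $L_r$. Give window $I$ the weight $\pi_I=|I|/(mT)$, so that the weights in a block sum to one.

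\subsection{Most windows are regular}

\begin{defn}
Let $I$ be a window of length $L$, and let $D=3nL/R$. Then $I$ is \emph{regular} if $[n]$ has an ordered partition into classes $S_1,S_2,\dots$ such that:
\begin{enumerate}[label=(R\arabic*)]
\item if $i,j$ lie in the same class and $[k,k+D)\subset I$, then for all efforts in $[0,1]^n$ the $(i,j)$ entry of $\tM(k+D-1,\cdot)\cdots\tM(k,\cdot)$ is at least $e^{-2\mu D}$;
\item if $j$ lies in a later class than $i$, then $w_{ij}(k)\le e^{-RL}$ for all $k\in I$.
\end{enumerate}
\end{defn}
Thus infection crosses each class quickly and hardly ever travels to an earlier class. The partition may differ from one window to the next.

\begin{lem}\label{lem:regular}
Under Assumption~\ref{as:model}, the windows of a block that are not regular have total weight at most $6n^2R/m$.~$\blacksquare$
\end{lem}
\textit{Proof:} For an edge $j\to i$ with $j\neq i$, define
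\[
d(k)=\min_{k'\ge0}\ \max\{|k-k'|,\ -\log w_{ij}(k')\}.
\]
This function is either identically infinite or $1$-Lipschitz. In a window $I$ of length $L$, with $\ell=L/R$, call the edge \emph{strong} if $d\le\ell$ on $I$, and \emph{weak} if $d\ge RL$ on $I$.

Suppose that every edge is strong or weak. Take as classes the strongly connected components of the strong edges, in topological order. An edge from a later class to an earlier one is weak, and $d(k)\le-\log w_{ij}(k)$, so (R2) holds. For (R1), join $j$ to $i$ by fewer than $n$ strong edges, and split $[k,k+D)$ into $n$ pieces of length $3\ell$. Each strong edge has weight at least $e^{-\ell}$ at some time in each piece. Cross one edge per piece at such a time, and otherwise stay in place. By \eqref{eq:bounds}, this path contributes at least $e^{-\mu D-n\ell}\ge e^{-2\mu D}$. Hence $I$ is regular.

Now suppose that a given edge is neither strong nor weak in $I$. Then $d<2RL$ throughout $I$, and $d>\ell/2$ at no fewer than $\ell/2$ times in $I$. Consequently,
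\[
|I|\le 2R\cdot\#\{k\in I:\ L/(2R)<d(k)<2RL\}.
\]
For fixed $k$, these inequalities on $d(k)$ hold for at most three of the lengths $L_r$. The windows in question therefore have total length at most $6RT$, and total weight at most $6R/m$. Summing over the edges completes the proof.~$\square$

\subsection{Individual gradients control network-wide growth}

Fix a window $I=[a,a+L)$, a vector $z_0$ with positive entries, a set $A\subset[n]$ of agents held at full effort, and offsets $\zeta(k)\in[-1/q,1/q]^n$ for $k\in I$. Let
\[
Q=[1/q,\,1-1/q]^n,\qquad \Theta=[2/q,\,1-2/q]^n.
\]
For $v\in Q$, put $u_i^v(k)=1$ if $i\in A$, and $u^v_i(k)=v_i+\zeta_i(k)$ otherwise. Define
\[
z^v(0)=z_0,\qquad z^v(l+1)=\tM\bigl(a+l,u^v(a+l)\bigr)z^v(l).
\]
For a nonempty $S\subset[n]$, the logarithmic peak in $S$ and its averaged rise are
\begin{equation}\label{eq:f}
p_S(b,v)=\max_{i\in S,\ 0\le l\le b}\log z^v_i(l),\qquad
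f_S(v)=\frac1{L^2}\sum_{b=1}^L\bigl(p_S(b,v)-p_S(0)\bigr).
\end{equation}
Here $p_S(0)=p_S(0,v)$ does not depend on $v$. We write $p_i$ and $f_i$ when $S=\{i\}$.

Expanding the matrix product over paths shows that $z_i^v(l)$ is a sum of exponentials of affine functions of $v$. Hence $f_S$ is convex. It is nonnegative, and $\mu$-Lipschitz by \eqref{eq:mono}. Also $f_{[n]}\le\mu$, by \eqref{eq:bounds}.

The function $f_{[n]}$ measures by how much the whole network misses the target rate. Agent $i$ can observe only $f_i$, and can probe only its own coordinate. At $\theta\in\Theta$ it can therefore estimate
\begin{equation}\label{eq:gbar}
\bar g_i=\sigma^{-1}\E\bigl[\min\{q,f_i(\theta+\sigma\xi)\}\,\psi(\xi_i)\bigr].
\end{equation}
Lemma~\ref{lem:smooth} gives $|\bar g_i|\le\mu$.

\begin{thm}\label{thm:window}
Let Assumption~\ref{as:model} hold, let $a+L\le2^{q^{10}+1}$, and suppose that
\begin{enumerate}[label=\roman*)]
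\item $I$ is regular;
\item $p_i(L,v)-p_i(0)\le qL$ for all $i\in[n]$ and $v\in Q$; and
\item $v^*\in[0,1]^n$ sustains the target rate on $I$ with exponent $\alpha$.
\end{enumerate}
Let $\hat v$ be the projection of $v^*$ onto $\Theta$. If $q$ is large enough in terms of $n,\mu,\alpha$, then for every $\theta\in\Theta$,
\[
\langle\bar g,\theta-\hat v\rangle\ \ge\ f_{[n]}(\theta)-C/q.\qquad\blacksquare
\]
\end{thm}
In words, if the network misses the target rate by a clear margin, then a small step by each agent against its \emph{own} gradient brings the joint effort closer to every adequate allocation.

\smallskip\noindent
\textit{Proof:} \emph{Step 1: Agents in one class observe nearly the same function.} Fix a class $S$, an agent $i\in S$ and $v\in Q$, and drop $v$ from the notation. We have $D\le L$ for large $q$. By (R1),
\begin{equation}\label{eq:delay}
p_i(b)\ge p_S(b-D)-2\mu D\qquad(D\le b\le L).
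\end{equation}
By ii), $p_S(L)-p_S(0)\le qL$. Since $p_S$ is nondecreasing in $b$, it follows that
\[
\sum_{b=D}^L\bigl(p_S(b)-p_S(b-D)\bigr)\le DqL.
\]
Taking $b=D$ in \eqref{eq:delay} gives $p_S(0)\le p_i(0)+qL+2\mu D$. So $p_S(b)-p_i(b)\le2qL+2\mu D$ for $b<D$. Together these bounds yield
\[
0\le\frac1{L^2}\sum_{b=1}^L\bigl(p_S(b)-p_i(b)\bigr)\le(3q+2\mu)\frac DL\le\frac{C\sigma}q.
\]
Thus $f_i-f_S$ is within $C\sigma/q$ of a constant on $Q$. Condition ii) also gives $f_i\le q$, so the truncation in \eqref{eq:gbar} is inactive. Since $\E\psi=0$, Lemma~\ref{lem:smooth} shows that $|\bar g_i-\partial_i\bar f_S(\theta)|\le C/q$.

Let $\theta^S$ agree with $\hat v$ on $S$ and with $\theta$ elsewhere. Convexity of $\bar f_S$ now gives
\begin{equation}\label{eq:class}
\sum_{i\in S}\bar g_i(\theta_i-\hat v_i)\ge f_S(\theta)-f_S(\theta^S)-C/q.
\end{equation}

\emph{Step 2: A class that adopts $\hat v$ barely amplifies what it imports.} Fix $b\in[L]$, and define
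\[
P_0=\log\|z_0\|,\qquad P_r=\max\{P_{r-1},\ p_{S_r}(b,\theta)\}.
\]
Let $S=S_r$ and $v=\theta^S$. We claim that
\begin{equation}\label{eq:claim}
p_S(b,v)\le\min\{p_S(b,\theta),\,P_{r-1}\}+CL/q.
\end{equation}
For $i\in S$ we have $u_i^v(k)\ge v_i^*-3/q$. By iii), \eqref{eq:mono} and nonnegativity, every product of consecutive $S\times S$ submatrices of $\tM(k,u^v(k))$ within $I$ has norm at most
\[
H=(2^{q^{10}+1}+2)^\alpha e^{3\mu L/q}.
\]
Since $L\ge q^{40}$, we have $\log(HL)\le CL/q$.

Write $z_S^v(l+1)=\tM_{SS}z_S^v(l)+\phi(l)$, where $\phi(l)=\tM_{SS^c}z^v_{S^c}(l)$ is the inflow. Expand the inflow over paths as $\phi=\phi^{\rm new}+\phi^{\rm ret}$. The paths in $\phi^{\rm new}$ enter $S$ for the first time, and those in $\phi^{\rm ret}$ return to it.

An excursion from $S$ back to $S$ must use an edge from a later class to an earlier one. By (R2), these edges form a part of $\tM$ with norm at most $ne^{\mu-RL}$. Put $Z=e^{p_S(b,v)}$. Summing over the starting time of the last excursion and the time of such an edge gives, for $l<b$,
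\[
\|\phi^{\rm ret}(l)\|\le\varepsilon Z,\qquad \varepsilon=nL^2e^{(\mu-R)L}.
\]
By variation of constants,
\[
Z\le H\Bigl(e^{p_S(0)}+L\max_{l<b}\|\phi^{\rm new}(l)\|+L\varepsilon Z\Bigr).
\]
For large $q$ we have $HL\varepsilon\le1/2$, and hence
\begin{equation}\label{eq:Z}
Z\le4HL\max\Bigl\{e^{p_S(0)},\ \max_{l<b}\|\phi^{\rm new}(l)\|\Bigr\}.
\end{equation}

A path in $\phi^{\rm new}(l)$ involves an effort in $S$ only at its last step. Since $v$ and $\theta$ agree outside $S$, we get both
\[
\phi^{\rm new}(l)\le e^\mu z_S^\theta(l+1)\qquad\text{and}\qquad\phi^{\rm new}(l)\le\tM_{SS^c}z^\theta_{S^c}(l).
\]
The first bound gives $\|\phi^{\rm new}(l)\|\le e^{\mu+p_S(b,\theta)}$. In the second, earlier classes contribute at most $e^{\mu+P_{r-1}}$. Later classes contribute at most $ne^{\mu-RL}e^{\mu l}\|z_0\|\le e^{P_0}$. Finally, $p_S(0)\le\min\{p_S(b,\theta),P_{r-1}\}$. Substituting these bounds in \eqref{eq:Z} proves \eqref{eq:claim}.

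\emph{Step 3: Summing over the classes.} By \eqref{eq:claim},
\[
p_{S_r}(b,\theta)-p_{S_r}(b,\theta^{S_r})\ge P_r-P_{r-1}-CL/q.
\]
The differences $P_r-P_{r-1}$ sum to $p_{[n]}(b,\theta)-p_{[n]}(0)$. Summing over $r$ and $b$ and dividing by $L^2$ gives
\[
\sum_r\bigl(f_{S_r}(\theta)-f_{S_r}(\theta^{S_r})\bigr)\ge f_{[n]}(\theta)-C/q.
\]
Combining this with \eqref{eq:class} completes the proof.~$\square$

\medskip
Step 2 explains why we use the \emph{peak} in \eqref{eq:f}. Imported infection has already appeared in the peak of the receiving class. Adopting $\hat v$ therefore cannot raise that peak appreciably, whatever the upstream agents do.

\section{Data-Driven Mitigation without Communication}\label{sec:control}

Fix $\nu\in(\omega,1)$, for instance $\nu=\sqrt\omega$, and let $u(0)=\one$. \emph{Stage} $s\ge0$ is the interval $[K,2K)$, where $K=2^s$. In this stage use \eqref{eq:param} with
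\begin{equation}\label{eq:tuneA}
q=4+\lfloor s^{1/10}\rfloor,\qquad m=q^9.
\end{equation}
Cut the stage into $N=\lfloor K/T\rfloor$ blocks and a remainder, and use full effort in the remainder. Agent $i$ starts the stage with $\theta_i=1/2$ and acts as follows in each block.

\begin{enumerate}[label=\arabic*)]
\item \emph{Probe.} Privately draw an independent probe $\xi_i(I)$ for every window $I$ of the block. With $\chi$ the projection onto $[-1/q,1/q]$, apply
\begin{equation}\label{eq:effort}
u_i(k)=\theta_i+\chi\Bigl(\sigma\sum_{I\ni k}\xi_i(I)\Bigr).
\end{equation}
\item \emph{Score.} For every window $I=[a,a+L)$, compute
\[
\hat f_i(I)=\min\Bigl\{q,\ \frac1{L^2}\sum_{b=1}^L\ \max_{0\le l\le b}\log\frac{y_i(a+l)}{\omega^ly_i(a)}\Bigr\},
\]
with $\hat f_i(I)=0$ if $y_i(a)=0$.
\item \emph{Update.} At the end of the block, with $\Pi$ the projection onto $[2/q,1-2/q]$, set
\begin{equation}\label{eq:update}
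g_i=\frac1\sigma\sum_I\pi_I\hat f_i(I)\psi(\xi_i(I)),\qquad
\theta_i\leftarrow\Pi\Bigl(\theta_i-\frac{c_i'(\theta_i)+q^{2/3}g_i}{T}\Bigr).
\end{equation}
\end{enumerate}
One rule overrides \eqref{eq:effort}. At the first time $k$ of the stage at which $y_i(k)>\nu^k$, agent $i$ raises a private \emph{alarm} and applies $u_i=1$ from then until the stage ends. It continues to draw probes, score and update.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:model}--\ref{as:full} hold, let every agent follow the strategy above, and put $\epsilon_k=(\log k)^{-1/30}$. For every $x(0)\in[0,1]^n$:
\begin{enumerate}[label=\roman*)]
\item there is a constant $C_0$ such that $\|x(k)\|\le(k+2)^{C_0}\nu^k$ for all $k$ and all values of the probes;
\item almost surely, only finitely many alarms are raised, and
\[
\|x(k)\|\le e^{O(k\epsilon_k)}\,\omega^{k-j}\|x(j)\|\qquad\text{as }k\to\infty,\text{ uniformly in }j\le k;
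\]
\item for every $\gamma$-plan $u^*$ with $\gamma<1$, almost surely,
\[
\frac1k\sum_{j<k}c(u(j))\ \le\ \frac1k\sum_{j<k}c(u^*(j))+O(\epsilon_k).\qquad\blacksquare
\]
\end{enumerate}
\end{thm}
In words, the virus is always eradicated, the target rate is attained asymptotically, and a slowly switching planner gains nothing in the long run from knowing the model. The decay in ii) has the same exponential rate as \eqref{eq:sustain}, with a subexponential prefactor in place of a polynomial one.

\smallskip\noindent
\textit{Proof:} See the Appendix.~$\square$

\medskip
The logarithm comes from the number of scales required by Lemma~\ref{lem:regular}. Under a standard connectivity condition, one scale is enough.

\begin{thm}\label{thm:conn}
Let Assumptions~\ref{as:model}--\ref{as:full} hold. Suppose that there are $B$ and $w_0>0$ such that, in every interval of length $B$, the edges whose weight $w_{ij}(k)$ reaches $w_0$ form a strongly connected graph. Fix $\gamma\in[0,1)$ and replace \eqref{eq:tuneA} by
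\begin{equation}\label{eq:tuneB}
q=4+\lfloor K^{(1-\gamma)/125}\rfloor,\qquad m=1.
\end{equation}
Then the conclusions of Theorem~\ref{thm:main} hold for this $\gamma$, with $\epsilon_k=k^{-(1-\gamma)/375}$.~$\blacksquare$
\end{thm}
\textit{Proof:} See the Appendix.~$\square$

\medskip
The exponents were chosen to keep the proofs short, and the resulting blocks are far too long for practical use. The theorems establish what is achievable in the limit with local data.

\section{Special Cases and Limits}\label{sec:cases}

The corollaries below concern the strategy of Theorem~\ref{thm:main}, which does not need to know which case it faces. Define the value of the allocation problem with the parameters frozen at time $k$:
\begin{equation}\label{eq:frozen}
c^\star(k)=\min\{c(v):\ v\in[0,1]^n,\ \rho(M(k,v))\le\omega\}.
\end{equation}

\begin{cor}\label{cor:slow}
Let Assumptions~\ref{as:model}--\ref{as:full} hold. Suppose that \eqref{eq:frozen} is feasible for every $k$ and that, for some $\gamma_0\in[0,1)$,
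\[
\sum_{j<k}\ \max_{v\in[0,1]^n}\|M(j+1,v)-M(j,v)\|=O(k^{\gamma_0}).
\]
Then, almost surely, $\frac1k\sum_{j<k}\bigl(c(u(j))-c^\star(j)\bigr)\le O\bigl((\log k)^{-1/30}\bigr)$.~$\blacksquare$
\end{cor}
\textit{Proof:} Let $P=\lceil K^{(1-\gamma_0)/(2n)}\rceil$. Cut the stage $[K,2K)$ greedily into intervals of length at most $P$, within each of which the variation above is at most $P^{-n}$. This produces $O(K/P+K^{\gamma_0}P^n)=O(K^\gamma)$ intervals, for some $\gamma\in(0,1)$. On each interval choose the time $k'$ with the smallest $c^\star(k')$, and use a corresponding minimizer $v$ throughout.

In a Schur form of $\tM(k',v)$ the diagonal entries have modulus at most one, and every product containing $n$ strictly triangular factors vanishes. Hence $\|\tM(k',v)^l\|\le H_1:=CP^{n-1}$ for $0\le l\le P$. Expanding in the differences $\tM(k,v)-\tM(k',v)$, every product of consecutive matrices in the interval has norm at most
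\[
H_1(1+H_1P^{-n}/\omega)^P\le CP^{n-1}.
\]
We have thus constructed a $\gamma$-plan, and Theorem~\ref{thm:main} applies.~$\square$

\begin{cor}\label{cor:static}
Let Assumptions~\ref{as:model}--\ref{as:full} hold with constant parameters, and let $x_i(0)>0$ for all $i$. Every effort sequence achieving $\limsup_k\|x(k)\|^{1/k}\le\omega$ has $\liminf_k\frac1k\sum_{j<k}c(u(j))\ge c^\star$. Under our strategy, the average cost converges to $c^\star$ almost surely.~$\blacksquare$
\end{cor}
\textit{Proof:} Assumption~\ref{as:full} makes \eqref{eq:frozen} feasible. By Corollary~\ref{cor:slow} and Theorem~\ref{thm:main}, only the lower bound needs proof.

Choose $k_1$ such that $\|x(l)\|\le1/2$ for $l\ge k_1$. Let $\bar u$ be the mean effort on $[k_1,k)$, and let $\bar\rho=\rho(M(\bar u))$. Restrict the indices to an irreducible diagonal block of $M(\bar u)$ with Perron root $\bar\rho$ and positive right eigenvector $\eta$. Let $M^1,M^2$ be the two summands in \eqref{eq:M}, and put $P^e_{ij}=M^e_{ij}(\bar u)\eta_j/(\bar\rho\eta_i)$ for $e=1,2$. The matrix $P^1+P^2$ is stochastic. Omitting zero entries,
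\[
\frac{x_i(l+1)}{\eta_i}\ge(1-\|x(l)\|)\,\bar\rho\sum_{e,j}P^e_{ij}\,\frac{M^e_{ij}(u(l))}{M^e_{ij}(\bar u)}\,\frac{x_j(l)}{\eta_j}.
\]
Take logarithms, apply Jensen's inequality, average over $i$ with the stationary distribution of $P^1+P^2$, and sum over $l\in[k_1,k)$. The terms in $\eta$ cancel and the terms $\log x_j(l)$ telescope. The terms in $M^e_{ij}$ sum to zero because $\log M^e_{ij}$ is affine. Therefore
\[
\log\|x(k)\|\ge(k-k_1)\log\bar\rho+\min_i\log x_i(k_1)+\sum_{l\ge k_1}\log(1-\|x(l)\|),
\]
and the series converges. So every limit point of $\bar u$ as $k\to\infty$ is feasible for \eqref{eq:frozen}. Convexity and continuity of $c$ give the claim.~$\square$

\medskip
Next suppose that the parameters are i.i.d.\ over time and independent of the probes. The Lyapunov exponent of a constant effort $v$ is $\Lambda(v)=\lim_ll^{-1}\E\log\|M(l-1,v)\cdots M(0,v)\|$.

\begin{cor}\label{cor:iid}
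In the i.i.d.\ case, let Assumptions~\ref{as:model} and~\ref{as:info} hold, and let $\Lambda(\one)<\log\omega$. Almost surely, Assumption~\ref{as:full} holds and
\[
\limsup_k\frac1k\sum_{j<k}c(u(j))\le\inf\{c(v):\ v\in[0,1]^n,\ \Lambda(v)\le\log\omega\}.\qquad\blacksquare
\]
\end{cor}
\textit{Proof:} Suppose that $\Lambda(v)<\log\omega$. Group the matrices $\tM(k,v)$ into consecutive products of a fixed large length. The logarithms $X_0,X_1,\dots$ of their norms are i.i.d., bounded and of negative mean, so $\E e^{\vartheta X_0}\le1$ for some $\vartheta>0$. By Markov's inequality,
\[
\mathbb P\bigl(X_j+\dots+X_k>3\vartheta^{-1}\log(k+2)\bigr)\le(k+2)^{-3}.
\]
This is summable over all pairs $j\le k$. By the Borel--Cantelli lemma, $v$ almost surely satisfies \eqref{eq:sustain} on $[0,\infty)$ with some exponent. This applies in particular to $v=\one$.

The function $\Lambda$ is a limit of convex functions, hence convex. So if $\Lambda(v)\le\log\omega$, then $(1-1/l)v+\one/l$ satisfies the strict inequality for every $l\ge1$. Condition on the parameters, apply Theorem~\ref{thm:main} to these constant plans, and let $l\to\infty$.~$\square$

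\medskip
Finally, we show that plans switching at a positive frequency, however small, cannot in general be matched within any fixed factor. A controller is \emph{causal} if $u(k)$ depends only on the parameters before time $k$ and on independent randomness. It may know the law of the parameters.

\begin{thm}\label{thm:lower}
For every $\varepsilon\in(0,1/3)$ there is a random system with one agent, exact reports and $\omega=1/2$ for which, almost surely, Assumptions~\ref{as:model}--\ref{as:full} hold and:
\begin{enumerate}[label=\roman*)]
\item some $1$-plan achieves $\limsup_kx(k)^{1/k}\le\omega$, switches with asymptotic frequency below $2\varepsilon$, and has long-run average cost $\varepsilon$;
\item any given causal controller that achieves this rate has $\liminf_k\frac1k\sum_{j<k}c(u(j))\ge1/3$.~$\blacksquare$
\end{enumerate}
\end{thm}
\textit{Proof:} Take $c(u)=u$, $\delta=\lambda'=0$, $\lambda=\varepsilon^{-1}\log8$ and $x(0)=1/2$. Let the $w(k)$ be independent, equal to $0$ with probability $\varepsilon$ and to $1$ otherwise. Set $u^*(k)=1-w(k)$. The variables $\log\tM(k,u^*(k))$ are i.i.d.\ and bounded, with mean $(2-\varepsilon)\log2-\log8<0$. As in Corollary~\ref{cor:iid}, the products along $u^*$ obey the bound in \eqref{eq:sustain} for all $j\le k$. By monotonicity, so do those at full effort. The law of large numbers gives the rest of i).

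Under any controller, $x(k)>0$ and $x(k+1)\ge(1-x(k))e^{-\lambda u(k)(1-w(k))}x(k)$. If the target rate is achieved, then $\sum_kx(k)<\infty$, and so
\[
\liminf_k\frac1k\sum_{j<k}u(j)(1-w(j))\ge\frac{\log2}\lambda=\frac\varepsilon3.
\]
For a causal controller, the variables $u(j)(1-w(j)-\varepsilon)$ are bounded martingale differences. Their average tends to zero almost surely, which gives ii).~$\square$

\section{Conclusion}\label{sec:con}

We studied the cost of eradicating a mutating virus when each agent sees only approximate reports of its own infection level. With bounded parameters, convex costs and a target rate that full effort can sustain, the agents can match the long-run cost of every slowly switching central plan, on any time-varying directed network. The proof rests on two facts. Most time windows split the network into an ordered list of well-mixed classes, and on such windows the agents' separate responses to their own peaks control the growth of the whole epidemic.

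We do not know whether logarithmic convergence is unavoidable without connectivity. The strategy also relies on the mean-field model, in which very small infection levels remain measurable up to a bounded factor. Useful finite-horizon bounds, and an analogue for finite populations with counting noise, are the natural next problems.

\section*{Appendix}
\subsection*{Proof of Theorems~\ref{thm:main} and~\ref{thm:conn}}

\emph{Step 1: The deterministic bound.} Fix $i$ and $k$. If agent $i$ is not under alarm at time $k+1$, then $x_i(k+1)\le\kappa\nu^{k+1}$. If it is under an alarm raised before $k+1$, then $u_i(k)=1$, so $x_i(k+1)\le[M(k,\one)x(k)]_i$. If it raises an alarm at $k+1$, the last bound holds with an extra factor $e^\mu$, by \eqref{eq:mono}. Thus
\[
x(k+1)\le e^{\mu\iota(k+1)}M(k,\one)x(k)+\kappa\nu^{k+1}\one,
\]
where $\iota(k)$ is $1$ if some alarm is raised at time $k$, and $0$ otherwise. At most $n$ alarms are raised per stage. Iterating and using Assumption~\ref{as:full}, we obtain for $k\ge1$
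\[
\|x(k)\|\le e^{\mu n(1+\log_2k)}(k+2)^\alpha\,\kappa\sum_{j=0}^k\omega^{k-j}\nu^j.
\]
Since $\omega<\nu$, this proves i).

\medskip\noindent
\emph{Step 2: Reductions.} The set $\{i:x_i(k)>0\}$ is nondecreasing in $k$ and does not depend on the efforts. It is therefore constant from some deterministic time $k_0$ on. By compactness, the positive entries of $x(k_0)$ have a positive lower bound independent of the efforts.

Agents that are never infected have $g_i=0$ and do not affect the others. In Steps 3, 4 and 6 we delete them. Principal submatrices inherit Assumption~\ref{as:model} and \eqref{eq:sustain}, and the inner products with $g$ are unchanged. If $x(0)=0$, then $g=0$, part ii) is trivial, and \eqref{eq:stage} below holds with $F_t=0$. So we may assume in those steps that the state is positive.

Fix a $\gamma$-plan $u^*$. One exists by Assumption~\ref{as:full}. For all large $s$ we have
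\begin{equation}\label{eq:large}
s\le q^{10},\qquad T^3K^\gamma\le K,\qquad \|x(k)\|\le\frac1{2T}\quad(K\le k\le2K).
\end{equation}
For the second inequality, note that $\log T=O(s^{9/10}\log s)$ under \eqref{eq:tuneA}, while $T^3=q^{120}$ under \eqref{eq:tuneB}. The third follows from i). In particular,
\begin{equation}\label{eq:N}
N\ge T\ge q^{40},\qquad TK^\gamma\le N/q.
\end{equation}

For large $s$, the irregular windows in each block have weight at most $C/q$. Under \eqref{eq:tuneA} this is Lemma~\ref{lem:regular}. In Theorem~\ref{thm:conn}, the set reachable from a given agent through edges of weight at least $w_0$ gains a member every $B$ steps, until it equals $[n]$. So no agent is deleted when $x(0)\ne0$. Moreover, once $D$ is large, the entries in (R1) are at least $w_0^{n-1}e^{-\mu D}\ge e^{-2\mu D}$. Every window is then regular, with a single class.

Fix a large stage and number its blocks $t=1,\dots,N$. Let $\theta_t$ and $g_t$ be the vectors in \eqref{eq:update} for block $t$. Let $v_t$ be the value of $u^*$ at the start of that block, and $\hat v_t$ its projection onto $\Theta$.

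\medskip\noindent
\emph{Step 3: Applying Theorem~\ref{thm:window}.} For a window $I=[a,a+L)$ in block $t$, use the construction of Section~\ref{sec:analysis} with $z_0=z(a)$, with $A$ the set of agents under alarm at time $a$, and with
\[
\zeta_i(k)=\chi(\tau_i(k)),\qquad\tau_i(k)=\sigma\sum_{J\ni k,\ J\ne I}\xi_i(J).
\]
These data and $\theta_t$ are functions of the probes other than $\xi(I)$, because $\xi(I)$ affects no effort before time $a$. Write $f_S^I$ and $\bar g(I)$ for \eqref{eq:f} and \eqref{eq:gbar}, with $\theta=\theta_t$. Summing over the windows of block $t$, define
\[
\bar g_t=\sum_I\pi_I\bar g(I),\qquad F_t=\sum_I\pi_If^I_{[n]}(\theta_t)\ge0.
\]

We bound the weight of the windows violating condition ii) of Theorem~\ref{thm:window}. Let
\[
\Delta(k)=\sum_i\bigl(\log z_i(k+1)-\log z_i(k)+\mu\bigr).
\]
Every summand is nonnegative by \eqref{eq:compare}. Since $z_i(2K)\le\omega^{-2K}$ and $z_i(K)\ge e^{-\mu K}z_i(k_0)$, the sum of $\Delta(k)$ over a large stage is at most $CK$. By \eqref{eq:mono}, \eqref{eq:compare} and \eqref{eq:large}, we have $z(a+l)\ge\frac12e^{-\mu L}z^v(l)$ for all $v\in Q$ and $l\le L$. A violating window therefore has $\sum_{k\in I}\Delta(k)\ge qL/2$. At each scale these windows have total length at most $CK/q$, so their total weight in the stage is at most $CN/q$.

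The irregular windows also have total weight at most $CN/q$. At most $CK^\gamma\le CN/q$ blocks meet more than one interval of the plan. Theorem~\ref{thm:window} applies to all remaining windows. On the excluded ones we use $|\bar g_i(I)|\le\mu$ and $f^I_{[n]}\le\mu$. Hence, for all values of the probes and every $N'\le N$,
\begin{equation}\label{eq:ideal}
\sum_{t\le N'}\langle\bar g_t,\theta_t-\hat v_t\rangle\ge\sum_{t\le N'}F_t-CN/q.
\end{equation}

\medskip\noindent
\emph{Step 4: From $\bar g_t$ to the computed $g_t$.} Define
\[
\tilde g_{t,i}=\frac1\sigma\sum_I\pi_I\min\{q,f_i^I(\theta_t+\sigma\xi(I))\}\,\psi(\xi_i(I)),\qquad
\Psi_t=\sum_I\pi_I\sum_i|\psi(\xi_i(I))|.
\]
Then $\|g_t\|_1$ and $\|\tilde g_t\|_1$ are at most $q^7\Psi_t$, and $\E\Psi_t^2\le10n^2$. In the term for $I$, condition on all probes except $\xi(I)$. This shows that
\[
Y_t=\langle\tilde g_t-\bar g_t,\theta_t-\hat v_t\rangle
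\]
has mean zero given the probes of all earlier blocks. So the $Y_t$ are martingale differences, with $\E Y_t^2\le Cq^{14}$.

Let $e_I$ be the fraction of times $k\in I$ at which $\|\tau(k)\|>1/(2q)$. It is independent of $\xi(I)$, and Chebyshev's inequality gives $\E e_I\le4nq^2m\sigma^2\le4n/q$.

Suppose that no alarm is raised during block $t$. The actual effort at time $k\in I$ then differs from $u^{\theta_t+\sigma\xi(I)}(k)$ by at most $\sigma$, and the two agree when $\|\tau(k)\|\le1/(2q)$. By \eqref{eq:mono}, \eqref{eq:compare}, \eqref{eq:large} and Assumption~\ref{as:info},
\[
\bigl|\hat f_i(I)-\min\{q,f_i^I(\theta_t+\sigma\xi(I))\}\bigr|\le\frac{2\log(2\kappa)}L+\mu\sigma e_I.
\]
In such a block it follows that
\[
\|g_t-\tilde g_t\|_1\le CU_t,\qquad U_t=\sum_I\pi_I(e_I+1/q)\sum_i|\psi(\xi_i(I))|.
\]
The variables $U_t$ are defined for all blocks and are independent, with $\E U_t\le C/q$ and $\E U_t^2\le C$.

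By the inequalities of Markov, Doob and Chebyshev, respectively, and by \eqref{eq:N}, the event
\begin{equation}\label{eq:event}
\sum_{t\le N}\Psi_t^2\le q^{20}N,\qquad\max_{N'\le N}\Bigl|\sum_{t\le N'}Y_t\Bigr|\le\frac Nq,\qquad\sum_{t\le N}U_t\le\frac{CN}q
\end{equation}
fails with probability at most $Cq^{-20}\le Cs^{-2}$. By the Borel--Cantelli lemma, it almost surely holds in all sufficiently late stages. We assume it from now on.

Alarms are raised in at most $n$ blocks. In each of these, $\|g_t-\tilde g_t\|_1\le2q^{17}\sqrt N\le N/q$. Together with \eqref{eq:ideal} and \eqref{eq:event}, this gives, for every $N'\le N$,
\begin{equation}\label{eq:stage}
\sum_{t\le N'}\langle g_t,\theta_t-\hat v_t\rangle\ge\sum_{t\le N'}F_t-CN/q.
\end{equation}

\medskip\noindent
\emph{Step 5: Gradient descent.} Put $G_t=\nabla c(\theta_t)+q^{2/3}g_t$. The separate updates \eqref{eq:update} form a projected gradient step on $\Theta$. Since projection is nonexpansive,
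\[
\langle G_t,\theta_t-\hat v_t\rangle\le\frac T2\bigl(\|\theta_t-\hat v_t\|_2^2-\|\theta_{t+1}-\hat v_t\|_2^2\bigr)+\frac{\|G_t\|_2^2}{2T}.
\]
The first terms telescope between changes of $\hat v_t$, so they sum to at most $CTK^\gamma$. By \eqref{eq:event}, the last terms sum to at most $Cq^{36}N/T$. Both quantities are at most $CN/q$, by \eqref{eq:N}. Now use \eqref{eq:stage}, the convexity of $c$, and $|c(\hat v_t)-c(v_t)|\le C/q$. We obtain, for every $N'\le N$,
\begin{equation}\label{eq:master}
\sum_{t\le N'}\bigl(c(\theta_t)-c(v_t)+q^{2/3}F_t\bigr)\le CNq^{-1/3}.
\end{equation}
This holds whether or not alarms occur. Since $c$ is bounded, it implies
\begin{equation}\label{eq:F}
\sum_{t\le N}F_t\le CNq^{-2/3}.
\end{equation}

\medskip\noindent
\emph{Step 6: The decay rate.} For a window $I$ in block $t$, let $\Gamma_I=\bigl(p_{[n]}(L,\theta_t)-p_{[n]}(0)\bigr)/L\in[0,\mu]$. The function $p_{[n]}(\cdot,\theta_t)$ grows by at most $\mu$ per step. It therefore exceeds $p_{[n]}(0)$ by at least $\Gamma_IL/2$ for at least $\Gamma_IL/(2\mu)$ values of $b\in[L]$. Hence $f^I_{[n]}(\theta_t)\ge\Gamma_I^2/(4\mu)$.

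New alarms only increase the effort, so $u(k)\ge u^{\theta_t}(k)-\sigma\one$ on $I$. By \eqref{eq:mono} and \eqref{eq:compare}, $\log\|z\|$ increases across $I$ by at most $(\Gamma_I+\mu\sigma)L$. Sum over the windows of one scale, and then average over the scales. The increase across block $t$ is at most
\[
T\Bigl(\sum_I\pi_I\Gamma_I+\mu\sigma\Bigr)\le T\bigl(2\sqrt{\mu F_t}+\mu\sigma\bigr).
\]
By \eqref{eq:F} and the Cauchy--Schwarz inequality, these nonnegative bounds sum to at most $CKq^{-1/3}$. Partial blocks and the remainder add at most $3\mu T$. Therefore
\[
\log\|z(k)\|-\log\|z(j)\|\le CKq^{-1/3}\qquad(K\le j\le k\le2K).
\]
Under either tuning, the sum of $Kq^{-1/3}$ over the stages that begin by time $k$ is $O(k\epsilon_k)$. The finitely many early stages contribute an almost surely finite constant. This proves the estimate in ii). It follows that $y_i(k)\le\kappa e^{o(k)}\omega^k<\nu^k$ for large $k$, so the alarms cease.

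\medskip\noindent
\emph{Step 7: The cost.} In a stage without alarms, $\|u(k)-\theta_t\|\le1/q$ throughout block $t$. Partial blocks, the remainder, and the blocks in which $u^*$ changes cover at most $CTK^\gamma$ time steps. Since $F_t\ge0$, inequality \eqref{eq:master} gives
\[
\sum_{K\le j<k}\bigl(c(u(j))-c(u^*(j))\bigr)\le CKq^{-1/3}\qquad(K\le k\le2K).
\]
Summing over the stages as in Step 6 proves iii).~$\square$

\end{document}
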